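\documentclass[10pt]{article}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\setlist[enumerate,1]{label=(\roman*),font=\itshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{^{\mathrm{s}}}
\newcommand{\ns}{^{\mathrm{n}}}

\title{R-JADE: Zeroth-order Multi-Agent Convex Optimization\\ with an Arbitrary Finite-Difference Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize a strongly convex average of black-box costs on $\R^d$ using central differences of fixed radius $\mu$. The convergence theorem of Maritan and Schenato for ZO-JADE is semi-global, and it needs a Lipschitz third derivative and a radius that shrinks with $d$ and with the condition number $\kappa$. We show how to remove these restrictions. In our variant, R-JADE, the curvature estimate is safeguarded and each agent takes its differences along private random orthonormal frames, drawn once and then kept fixed. For convex local costs, if the whole network holds $\tilde O(\kappa)$ frames then, for any radius and with high probability, all agents converge to one point, globally and at an explicit exponential rate. Our bound on the distance of this point from the minimizer does not depend on $d$. The result extends to non-differentiable costs, with $\kappa$ the condition number of the smoothed problem. For the original coordinate differences we enlarge the admissible range of $\mu^2$ by a factor $\kappa\sqrt d$, and prove that a constant factor beyond it ZO-JADE can oscillate forever for every step size. Further examples show that for smooth costs the number of frames is optimal up to logarithms.
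\end{abstract}

\section{Introduction}

Many engineering and learning problems are defined by a simulator or an experiment that returns the value of a cost and nothing else. Zeroth-order (ZO) methods handle them by comparing values at points separated by a radius $\mu$. In theory one likes to make $\mu$ as small as the proof requires. In practice the resolution of the device may forbid this, and for a non-differentiable cost a small radius need not help at all.

The classical estimator takes differences along the coordinate axes \cite{KW}. For a Lipschitz Hessian its error is of order $\sqrt d\,\mu^2$ in dimension $d$ \cite{BCCS}. Differences along a random direction are unbiased for the gradient of a smoothed cost \cite{FKM}. Their bias does not grow with $d$ (see e.g.\ \cite{APT}), and their variance can be bounded by concentration on the sphere \cite{Shamir}. Random orthonormal frames are studied in \cite{Kozak,FW} and, for non-smooth costs, in \cite{Rando}. These methods redraw the directions at each iteration, so with constant radius and step size the iterates generally keep fluctuating.

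In the multi-agent setting, Tang, Zhang and Li \cite{TZL} obtain linear convergence for smooth costs by sending the radius to zero geometrically. With a constant radius, ZoPro \cite{ZoPro} and the recent method of Zhang and Tang \cite{ZT} converge linearly to a neighborhood of the solution. So does the federated method FedZeN \cite{FedZeN}, whose bound on the gradient error of a random frame is of order $d\mu^2$. In \cite{ZT} a non-smooth term is allowed if its proximal map is known, while for non-smooth black boxes the rates are sublinear \cite{BGG}.

The closest work to ours is ZO-JADE, by Maritan and Schenato \cite{MS}, a ZO version of the Jacobi form of Newton--Raphson consensus \cite{NRC}. Their Theorem~2 states that, with a constant radius and a small enough step, the agents converge semi-globally and exponentially to a single point, the zero of the gradient estimator. However, the cost must have an $L_3$-Lipschitz third derivative, and the condition $\mu\le\mu_1$ in their proof implies
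\begin{equation}\label{eq:old}
\mu^2\le \frac{3m}{d\,\kappa\, L_3},
\end{equation}
where $m$ is the strong convexity constant and $\kappa$ the condition number. The step size and the rate are not quantified. Global rates for Hessian tracking are known when derivatives are exact \cite{LZSL}. The difficulty here is that a central-difference estimator is in general not the gradient of any function, and need not inherit monotonicity from a convex cost.

In this work we find, up to an absolute constant, the largest radius that coordinate differences tolerate, and then show how a network can go past it. Our algorithm R-JADE (Rotated JADE) communicates exactly as ZO-JADE does, but the agents use independent random frames. The frames are frozen, as in sample average approximation \cite{SDR}, so the dynamics is deterministic. The main step is to prove that about $\kappa$ frames in the whole network restore monotonicity, for any radius and without differentiability. To our knowledge, no earlier distributed ZO method is guaranteed to converge exponentially to a point under such conditions.

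\textit{Notation}: $e_k$ is the $k$-th canonical vector, $\one$ the vector of ones, and $\partial_v$ the derivative along $v$. The operations $\odot$, $\oslash$, $\min$ and $\max$ act entrywise. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Problem Formulation}

Agent $i\in\{1,\dots,n\}$ can evaluate a private cost $f_i:\R^d\to\R$, where $d\ge2$. The agents look for the minimizer $x^\star$ of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]

\begin{assumption}[Costs]\label{as:cost}
Each cost splits as $f_i=f_i\sm+f_i\ns$, where $f_i\sm$ has an $L_1$-Lipschitz gradient and $f_i\ns$ is convex and $L_0$-Lipschitz. The average $f\sm=\frac1n\sum_i f_i\sm$ is $m$-strongly convex, with $m>0$.
\end{assumption}

The agents do not know the splitting. Smooth problems have $L_0=0$, while $L_0>0$ covers, for example, hinge losses and $\ell_1$ penalties hidden in the black box. We write $L_2$ and $L_3$ for common Lipschitz constants of the $\nabla^2f_i\sm$ and of the $D^3f_i\sm$. Both may be $+\infty$, in which case these derivatives need not exist. For a radius $\mu>0$ we set
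\[
L=L_1+\frac{2\sqrt d\,L_0}{\mu},\qquad \kappa=\frac Lm,\qquad
\omega=\min\Big\{L_1,\ \frac{L_2\mu}{2},\ \frac{L_3\mu^2}{6}\Big\}.
\]
For smooth problems $\kappa=L_1/m$ does not depend on $\mu$. The number $\omega$ measures how far the $f_i\sm$ are from quadratic at scale $\mu$.

\begin{assumption}[Network]\label{as:net}
Messages travel on a fixed, connected, undirected graph. The mixing matrix $P=(p_{ij})$ is symmetric and doubly stochastic, with $p_{ij}>0$ exactly when $i=j$ or $(i,j)$ is an edge. Hence $\gamma=1-\|P-\frac1n\one\one^T\|$ is positive.
\end{assumption}

\section{Zeroth-order Oracles}

Agent $i$ owns $K\ge1$ orthonormal frames $(q_{il1},\dots,q_{ild})$, $l=1,\dots,K$, so the network holds $N=nK$ frames. The estimators of the gradient and of the Hessian diagonal are
\begin{equation}\label{eq:est}
\begin{aligned}
G_i(x)&=\frac1K\sum_{l=1}^K\sum_{k=1}^d\frac{f_i(x+\mu q_{ilk})-f_i(x-\mu q_{ilk})}{2\mu}\,q_{ilk},\\
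\hat\nabla^2f_i(x)&=\sum_{k=1}^d\frac{f_i(x+\mu e_k)-2f_i(x)+f_i(x-\mu e_k)}{\mu^2}\,e_k,
\end{aligned}
\end{equation}
and $G=\frac1n\sum_iG_i$. The frames are \emph{canonical} if $K=1$ and $q_{i1k}=e_k$, as in \cite{MS}. They are \emph{random} if they are the columns of $N$ independent Haar-distributed rotation matrices.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:cost}, for any frames, $G_i$ is $(L+\sqrt d\,\omega)$-Lipschitz, $\|G_i(x)-\nabla f_i\sm(x)\|\le\sqrt d\,L\mu/2$, and the entries of $\hat\nabla^2f_i(x)$ lie in $[-L,L]$.
\end{lemma}

\begin{remark}
On non-smooth costs, canonical frames can fail at every radius. For $f_i(x)=\frac m2\|x\|^2+L_0\max_k[x]_k$, the map $G$ vanishes at $-\frac{L_0}{2m}\one$ for all $\mu$, whereas $x^\star=-\frac{L_0}{dm}\one$.
\end{remark}

Fix a confidence parameter $\theta\ge1$ and let $\Lambda=\theta+\log(d\kappa)$. Below, $C_0$ is a sufficiently large absolute constant.

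\begin{assumption}[Frames and radius]\label{as:frames}
One of the following holds.
\begin{enumerate}
\item The frames are arbitrary, $L_0=0$ and $\sqrt d\,\omega\le m/2$.
\item The frames are random, $L_0=0$ and $N\ge C_0\Lambda\max\{\omega/m,\ \omega^2/m^2\}$.
\item The frames are random, every $f_i\sm$ is convex and $N\ge C_0\Lambda\,\kappa\log(2\kappa)$.
\end{enumerate}
\end{assumption}

The next lemma is the core of the paper.

\begin{lemma}\label{lem:zero}
Let Assumptions~\ref{as:cost} and~\ref{as:frames} hold. Always in case (i), and with probability at least $1-e^{-\theta d}$ in cases (ii) and (iii), the following is true. The map $G$ has exactly one zero $\Gamma$ in $\R^d$,
\begin{equation}\label{eq:mono}
G(x)^T(x-\Gamma)\ge\frac m2\|x-\Gamma\|^2\qquad\forall x\in\R^d,
\end{equation}
and
\begin{equation}\label{eq:acc}
\|\Gamma-x^\star\|\le
\begin{cases}
\sqrt d\,L_2\mu^2/(6m)&\text{in case (i)},\\
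C\theta\,L_2\mu^2/m&\text{in cases (ii) and (iii), if }L_0=0,\\
C\theta\sqrt{(L_0\mu+L_1\mu^2)/m}&\text{in case (iii), and in case (ii) if }N\ge\kappa.
\end{cases}
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:est}.

\section{Proposed algorithm}

\renewcommand{\thealgorithm}{}
\begin{algorithm}[h]
\caption{R-JADE}
\begin{algorithmic}
\State \textbf{Initialize:} step $\epsilon\in(0,1)$, frames, arbitrary $x_i(0)\in\R^d$,
\State \qquad $y_i(0)=g_i(0)=z_i(0)=h_i(0)=0$, \ $w_i(0)=L\one$
\For{$t=1,2,\dots$ and every agent $i$}
\State $h_i(t)=\hat\nabla^2f_i(x_i(t-1))$
\State $g_i(t)=h_i(t)\odot x_i(t-1)-G_i(x_i(t-1))$
\State $y_i(t)=\sum_jp_{ij}[y_j(t-1)+g_j(t)-g_j(t-1)]$
\State $z_i(t)=\sum_jp_{ij}[z_j(t-1)+h_j(t)-h_j(t-1)]$
\State $w_i(t)=\min\big\{\max\{z_i(t),m\one\},\ L\one,\ (1+\frac{\epsilon}{4\kappa})w_i(t-1)\big\}$
\State $r_i(t)=z_i(t)\odot x_i(t-1)-y_i(t)$
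\State $x_i(t)=(1-\epsilon)\sum_jp_{ij}x_j(t-1)+\epsilon\,[x_i(t-1)-r_i(t)\oslash w_i(t)]$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{MS,NRC}, the pair $(y_i,z_i)$ describes a separable quadratic model of $f$ with gradient $z_i\odot x-y_i$. The vector $r_i$ is this gradient at the agent's own iterate. If $w_i=z_i$, the last bracket equals $y_i\oslash z_i$, and with canonical frames we recover ZO-JADE.

The vector $w_i$ is a safeguarded copy of $z_i$. A floor on the tracked curvature already appears in \cite{NRC}, and some protection is necessary. For example, with $n=2$, $p_{11}=3/4$, $f_1=-\frac12\|x\|^2$ and $f_2=\frac32\|x\|^2$, the global cost is strongly convex but $z_1(1)=0$. The limit on the growth of $w_i$ has a different purpose. Since $G$ has no potential, we measure progress in a norm built from the $w_i$, and this norm must not grow faster than the error decays. When the iterates converge to $\Gamma$, both $z_i$ and $w_i$ tend to $\hat\nabla^2f(\Gamma)$, so the Jacobi scaling is preserved.

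Each iteration uses one exchange of three vectors of $\R^d$, and no randomness is shared. An agent makes $2d+1$ queries per iteration with canonical frames. With random frames it makes $2d(K+1)+1$ queries and stores $Kd^2$ further numbers. If $n$ itself meets the bound on $N$ in Assumption~\ref{as:frames}, then $K=1$ is enough.

\section{Convergence analysis}

We first give a global and quantitative form of the separation of time-scales for this recursion. Its proof is in Appendix~\ref{app:time}. Let
\[
D(t)^2=\frac1n\sum_i\|x_i(t)-\Gamma\|^2,\qquad H^2=\frac1n\sum_i\|G_i(\Gamma)\|^2,
\]
\[
M=\sqrt d\,\omega+\frac{(5+\log n)L}{\gamma},\qquad
\bar\epsilon=\frac{\gamma^2m^2}{2304\,\kappa M^2}.
\]

\begin{theorem}[Global exponential stability]\label{th:stab}
Under Assumption~\ref{as:net}, run the recursion with any $(L+\sqrt d\,\omega)$-Lipschitz maps $G_i$ and any vectors $h_i(t)\in[-L,L]^d$. Suppose that $G(\Gamma)=0$ and that \eqref{eq:mono} holds. Then, for all $\epsilon\in(0,\bar\epsilon]$, all initial points and all $t\ge0$,
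\begin{equation}\label{eq:rate}
D(t)\le\Big(\frac{D(0)}{\epsilon}+\frac HM\Big)\Big(1-\frac{\epsilon}{16\kappa}\Big)^t .
\end{equation}
\end{theorem}

We can now state the main result.

\begin{theorem}[Convergence of R-JADE]\label{th:main}
Fix $\mu>0$ and let Assumptions~\ref{as:cost}--\ref{as:frames} hold. Always in case (i), and with probability at least $1-e^{-\theta d}$ over the frames in cases (ii) and (iii), the map $G$ has a unique zero $\Gamma$, this point satisfies \eqref{eq:acc}, and R-JADE satisfies \eqref{eq:rate} simultaneously for all initial points and all $\epsilon\in(0,\bar\epsilon]$.
\end{theorem}

\begin{proof}
The event of Lemma~\ref{lem:zero} depends only on the frames, and it gives $\Gamma$, \eqref{eq:mono} and \eqref{eq:acc}. Lemma~\ref{lem:basic} gives the remaining hypotheses of Theorem~\ref{th:stab}.
\end{proof}

\begin{remark}
For smooth costs, condition \eqref{eq:old} is replaced in the three cases by
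\[
\text{(i) }\ \mu^2\le\frac{3m}{\sqrt d\,L_3},\qquad
\text{(ii) }\ \mu^2\le\frac{c\,m}{L_3}\min\Big\{\frac N\Lambda,\sqrt{\frac N\Lambda}\Big\},\qquad
\text{(iii) }\ \text{any }\mu .
\]
Cases (i) and (ii) also have versions that use $L_2$ only. Case (ii) allows any $\mu$ once $N\ge C_0\Lambda\kappa^2$, even for non-convex local costs. Random frames also remove the factor $\sqrt d$ from the accuracy, already for $N=1$.

With canonical frames $G$ depends only on $f$. Applying Lemma~\ref{lem:zero} to $f$ itself, case (i) then needs only the constants $L_2,L_3$ of the global cost, provided $L_1$ replaces $\omega$ in $M$. This covers every problem treated in \cite{MS} whose local gradients are Lipschitz.
\end{remark}

\begin{remark}
The improvement concerns the radius, the regularity, the accuracy at a given radius and the region of attraction. The value $\bar\epsilon$ is conservative. When the costs are smooth and $\mu$ can be made arbitrarily small, we do not claim fewer queries than methods such as \cite{ZT}. For non-smooth costs the convergence is exponential at each fixed radius, but the number of frames grows as $\mu\to0$.
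\end{remark}

\section{Worst-case examples}

We now show that, for smooth costs, condition (i) of Assumption~\ref{as:frames} is sharp up to a constant, and conditions (ii) and (iii) up to logarithms. Note that every zero of $G$ gives an equilibrium of the algorithm, whatever the step size.

\begin{theorem}[Sharpness]\label{th:sharp}
For all $m,\mu>0$ and for each item below, there are $C^\infty$ costs satisfying Assumption~\ref{as:cost} with $L_0=0$ and the stated properties.
\begin{enumerate}
\item For any $d\ge C$: $L_1=3m$ and $\sqrt d\max\{L_2\mu,L_3\mu^2\}\le Cm$. With canonical frames, on every network and for every $\epsilon\in(0,1)$, both ZO-JADE and R-JADE have non-convergent trajectories that start arbitrarily close to $x^\star$.
\item For $d=2$, $n$ even and $N\ge C$: $\max\{L_1,L_2\mu,L_3\mu^2\}\le Cm\sqrt N$. With random frames, $G$ has several zeros with probability at least $c$.
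\item For $d=2$, $\kappa\ge3$ and $N\le c\kappa$: the costs are identical and convex, and $L_1=\kappa m$. With random frames, $G$ has several zeros with probability at least $3/32$.
\end{enumerate}
\end{theorem}

\begin{proof}
The rescaling $f_i\mapsto\mu^2f_i(\cdot/\mu)$ lets us assume $\mu=1$.

\textit{(i)} Let $\Pi$ be the orthogonal projector onto the plane spanned by $(\cos\frac{2\pi k}{d})_k$ and $(\sin\frac{2\pi k}{d})_k$, so that $\|\Pi e_k\|^2=2/d$. Let $\Omega$ rotate this plane by $\pi/2$ and vanish on its orthogonal complement. The rows of $B=m(\Omega-3\Pi)$ have norm $m\sqrt{20/d}$. Take a fixed smooth function $\chi$ of $\|x\|^2$, with values in $[0,1]$, equal to $1$ for $\|x\|\le0.05$ and to $0$ for $\|x\|\ge0.1$. Give all agents the cost
\[
f(x)=m\|x\|^2+\sum_{k=1}^d\big[\beta_k(x-e_k)-\beta_k(x+e_k)\big],\qquad \beta_k(x)=\chi(x)\,e_k^TBx .
\]
The $2d$ bumps have disjoint supports, and their derivatives of orders $2$, $3$ and $4$ have norm at most $Cm/\sqrt d$. For large $d$ this gives the stated constants and $x^\star=0$.

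For $\|x\|\le0.2$ we have $f(x)=m\|x\|^2$ and $f(x\pm e_k)=m\|x\pm e_k\|^2\pm\beta_k(x)$. Thus $G(x)=2mx+\chi(x)Bx$ and $\hat\nabla^2f(x)=2m\one$ there. Start all agents at the same point $\zeta$ of the plane, identified with $\mathbb C$. While $|\zeta|\le0.2$, both algorithms reduce to
\[
\zeta\mapsto\Big(1-\epsilon+\epsilon\,\chi(\zeta)\frac{3-\mathrm i}{2}\Big)\zeta .
\]
The multiplier is never $0$ or $1$, has modulus at most $2$, and equals $1-\epsilon$ for $|\zeta|\ge0.1$. Hence the set $0<|\zeta|\le0.2$ is invariant and the only possible limit is $0$. The modulus of the multiplier exceeds $1$ for $|\zeta|\le0.05$, so no orbit in this set converges.

For the other two items we use even costs, so $G(0)=0$, and the Jacobian of $G$ at $0$ is $J=\frac1N\sum_{i,l,k}q_{ilk}\nabla f_i(q_{ilk})^T$. By Lemma~\ref{lem:basic}, $G(x)^Tx>0$ on a large circle, so $G$ has degree $1$ there. If $\det J<0$, the origin has index $-1$ and another zero exists. Let $\beta$ be smooth, even, compactly supported and equal to $x_1x_2^3$ for $\|x\|\le2$, where $x_1,x_2$ now denote coordinates. For the frame with angle $\vartheta$,
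\[
\sum_{k=1}^2q_k\nabla\beta(q_k)^T=\frac14\begin{bmatrix}-\sin4\vartheta&3-3\cos4\vartheta\\3+\cos4\vartheta&-3\sin4\vartheta\end{bmatrix}.
\]

\textit{(ii)} Let $f_i=\frac m2\|x\|^2+(-1)^i4m\sqrt N\beta$, so that $f=\frac m2\|x\|^2$. Put
\[
(U,V)=N^{-1/2}\sum_{i,l}(-1)^i(\sin4\vartheta_{il},\cos4\vartheta_{il}).
\]
Then $\det J=m^2[(1-U)(1-3U)+3V^2]$, which is negative on the open disc with center $(2/3,0)$ and radius $1/3$. By the central limit theorem, the probability of this disc has a positive limit as $N\to\infty$.

\textit{(iii)} Fix $\eta\in(0,1]$ such that the Hessian of $\Phi(u)=\|u\|^2+\eta\beta(u)$ lies between $I$ and $3I$. Let $\ell=\kappa m/3$ and $f_i(x)=\ell\,\Phi(x_1\sqrt{m/\ell},\,x_2)$. Then $mI\preceq\nabla^2f_i\preceq\kappa mI$, and for $\|x\|\le2$
\[
f_i(x)=mx_1^2+\ell x_2^2+\eta\sqrt{m\ell}\,x_1x_2^3 .
\]
Therefore $J_{22}>0$, $J_{12}J_{21}\ge0$ and $J_{11}=2m-\eta\sqrt{m\ell}\,\Sigma/(4N)$, where $\Sigma=\sum_{i,l}\sin4\vartheta_{il}$. The variable $\Sigma$ is symmetric, with $\E\Sigma^2=N/2$ and $\E\Sigma^4\le3N^2/4$. The Paley--Zygmund inequality gives $\Prob(\Sigma\ge\sqrt{N/8})\ge3/32$. On this event $J_{11}<0$ if $N\le c\kappa$, and so $\det J<0$.
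\end{proof}

The factor $\sqrt d$ in the first line of \eqref{eq:acc} is also unavoidable. Taking $\beta_k=\eta\chi$ with small $\eta>0$ in the first example gives $L_2\le C\eta$, $x^\star=0$ and $\Gamma=-\frac{\eta}{2m}\one$.

\section{Conclusion}

With coordinate differences, a safeguarded ZO-JADE converges globally as long as $\sqrt d\,\omega\le m/2$, and it can fail a constant factor later. Private frozen frames remove this barrier: about $\kappa$ of them give global exponential convergence at any radius, with dimension-free accuracy and without differentiability. Our examples for random frames are smooth and planar, and we do not know whether the factor $\sqrt d$ in the non-smooth part of $\kappa$ is needed. Sharper step sizes, structured frames with less storage, and numerical tests are left for future work.

\appendix

\section{Separation of the time-scales}\label{app:time}

We prove Theorem~\ref{th:stab} by coupling a fast and a slow error, as in analyses of gradient tracking \cite{NOS}. For an array $a$ with rows $a_1,\dots,a_n\in\R^d$, write $\|a\|^2=\frac1n\sum_i\|a_i\|^2$. If the rows sum to zero, then $\|Pa\|\le(1-\gamma)\|a\|$. Let $\bar x$ be the mean of the $x_i$, $\tilde x_i=x_i-\bar x$ and $\delta=\bar x-\Gamma$.

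\paragraph{The trackers.}
The arrays $\hat y=y-g$ and $\hat z=z-h$ start at zero and obey
\begin{equation}\label{eq:track}
\hat y(t)=P\hat y(t-1)-(I-P)g(t),\qquad \hat z(t)=P\hat z(t-1)-(I-P)h(t),
\end{equation}
so their rows sum to zero. Each entry of $P^j(I-P)h(t-j)$ has modulus at most $2L\min\{1,\sqrt n(1-\gamma)^j\}$. Summing over $j$, and splitting the sum at $\lceil(\log n)/(2\gamma)\rceil$, bounds the entries of $\hat z(t)$ by $(4+\log n)L/\gamma$. Thus $M$ is at least the Lipschitz constant of $G_i$ plus the modulus of any entry of $\hat z$ or $h$.

\paragraph{Fast dynamics.}
Define the tracking error, whose rows sum to zero, and the fast variable by
\[
u_i(t)=\hat z_i(t)\odot\bar x(t)-\hat y_i(t)+G_i(\bar x(t))-G(\bar x(t)),\qquad F=\|u\|+\frac{8M}{\gamma}\|\tilde x\|.
\]
From now on, quantities without a time argument refer to time $t-1$. Let $u'$ be defined as $u(t)$, but with $\bar x$ in place of $\bar x(t)$. From \eqref{eq:track} and the definitions of $g$ and $r$,
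\begin{align*}
u'&=Pu+(I-P)\big(h_i(t)\odot\tilde x_i+G_i(\bar x)-G_i(x_i)\big)_{i=1}^n,\\
r_i(t)&=G(\bar x)+u_i'+\hat z_i(t)\odot\tilde x_i+G_i(x_i)-G_i(\bar x).
\end{align*}
Writing $\tilde r_i=r_i(t)-G(\bar x)$, we obtain
\[
\|u'\|\le(1-\gamma)\|u\|+2M\|\tilde x\|,\qquad \|\tilde r\|\le F,\qquad \|r(t)\|\le F+M\|\delta\|.
\]
The update is $x(t)=((1-\epsilon)P+\epsilon I)x-\epsilon\,r(t)\oslash w(t)$, and the entries of $w(t)$ lie in $[m,L]$. Since $\epsilon\le1/2$,
\[
\|\bar x(t)-\bar x\|\le\frac{\epsilon}{m}\|r(t)\|,\qquad
\|\tilde x(t)\|\le\Big(1-\frac\gamma2\Big)\|\tilde x\|+\frac\epsilon m\|r(t)\|.
\]
Also $\|u(t)-u'\|\le M\|\bar x(t)-\bar x\|$. Combining these bounds and using $\epsilon\le\gamma^2m/(72M)$,
\begin{equation}\label{eq:fast}
F(t)\le\Big(1-\frac\gamma4\Big)F+\frac{9M\epsilon}{\gamma m}\|r(t)\|
\le\Big(1-\frac\gamma8\Big)F+\frac{9M^2\epsilon}{\gamma m}\|\delta\|.
\end{equation}

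\paragraph{Slow dynamics.}
Let $A(t)$ be the diagonal matrix with diagonal $\frac1n\sum_i\one\oslash w_i(t)$. Put $\|a\|_t^2=a^TA(t)^{-1}a$ and $S(t)=\sqrt m\,\|\delta(t)\|_t$. The safeguard gives
\[
m\|a\|^2\le\|a\|_t^2\le L\|a\|^2,\qquad \|a\|_t^2\le\Big(1+\frac{\epsilon}{4\kappa}\Big)\|a\|_{t-1}^2 .
\]
The mean evolves as
\[
\delta(t)=\delta-\epsilon A(t)G(\bar x)-\frac\epsilon n\sum_i\tilde r_i\oslash w_i(t).
\]
By \eqref{eq:mono} and $\epsilon\le m^2/(2M^2)$,
\[
\|\delta-\epsilon A(t)G(\bar x)\|_t^2\le\|\delta\|_t^2-\epsilon m\|\delta\|^2+\frac{\epsilon^2M^2}{m}\|\delta\|^2\le\Big(1-\frac{\epsilon}{2\kappa}\Big)\|\delta\|_t^2 .
\]
The Cauchy--Schwarz inequality in each coordinate gives $\|\frac1n\sum_i\tilde r_i\oslash w_i(t)\|_t^2\le\|\tilde r\|^2/m$. Therefore
\begin{equation}\label{eq:slow}
S(t)\le\Big(1-\frac{\epsilon}{8\kappa}\Big)S+\epsilon F .
\end{equation}

\paragraph{Lyapunov function.}
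Let $V=S+16\epsilon F/\gamma$. By \eqref{eq:fast}, \eqref{eq:slow}, $\|\delta\|\le S/m$ and $\epsilon\le\bar\epsilon$,
\[
V(t)\le\Big(1-\frac{\epsilon}{8\kappa}+\frac{144M^2\epsilon^2}{\gamma^2m^2}\Big)S+\Big(1-\frac{\gamma}{16}\Big)\frac{16\epsilon}{\gamma}F\le\Big(1-\frac{\epsilon}{16\kappa}\Big)V .
\]
At all times $D\le S/m+\gamma F/(8M)\le\gamma^2V/(128M\epsilon)$. Finally, $S(0)\le MD(0)$ and $\|u(0)\|\le H+MD(0)$, so
\[
\frac{\gamma^2V(0)}{128M\epsilon}\le\frac{D(0)}{128\epsilon}+\frac{H+MD(0)}{8M}+D(0)\le\frac{D(0)}{\epsilon}+\frac HM .
\]
This proves \eqref{eq:rate}. \qed

\section{Properties of the derivative estimators}\label{app:est}

Given a point $x$ and a unit vector $v$, define the even function
\[
\phi_i(q)=\frac{f_i(x+\mu q)+f_i(x-\mu q)}{2\mu^2},
\]
and split it as $\phi_i\sm+\phi_i\ns$ according to Assumption~\ref{as:cost}. For a function $\phi$, and for functions $W_1,\dots,W_n$ on the unit sphere, set
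\[
Z_\phi(q)=d\,(v^Tq)\,\partial_v\phi(q),\qquad \mathcal M(W_i)=\frac1{Nd}\sum_{i,l,k}W_i(q_{ilk}).
\]
Differentiating \eqref{eq:est} gives, whenever the derivatives along $v$ at the query points exist,
\begin{equation}\label{eq:jac}
\partial_vG_i(x)=\frac1K\sum_{l,k}\partial_v\phi_i(q_{ilk})\,q_{ilk},\qquad v^T\partial_vG(x)=\mathcal M(Z_{\phi_i}).
\end{equation}
Inside expectations, $q$ is uniform on the unit sphere and $b$ is uniform on the unit ball.

\subsection{Arbitrary frames}

Let $A_i=\nabla^2f_i\sm(x)$ if $\omega<L_1$, and $A_i=0$ otherwise. We claim that
\begin{equation}\label{eq:rho}
\partial_v\phi_i\sm(q)=v^TA_iq+\rho_i(q),
\end{equation}
where $\rho_i$ is odd and, on the unit ball, $3\omega$-Lipschitz and bounded by $\omega$. This is clear if $\omega=L_1$. Otherwise
\[
\nabla\rho_i(q)=\Big[\tfrac12\nabla^2f_i\sm(x+\mu q)+\tfrac12\nabla^2f_i\sm(x-\mu q)-A_i\Big]v
\]
has norm at most $\min\{L_2\mu\|q\|,\,L_3\mu^2\|q\|^2/2\}$, and the claim follows by integrating from $\rho_i(0)=0$.

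\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By \eqref{eq:jac}, \eqref{eq:rho} and orthonormality, the contribution of $f_i\sm$ to $\partial_vG_i$ is within $\sqrt d\,\omega$ of $A_iv$. Each difference quotient of $f_i\ns$ is $L_0/\mu$-Lipschitz in $x$. Hence $G_i$ has Lipschitz constant at most $L_1+\sqrt d\,\omega+\sqrt d\,L_0/\mu\le L+\sqrt d\,\omega$. The difference quotient of $f_i$ along a unit vector $q$ is within $L_1\mu/2+L_0\le L\mu/2$ of $q^T\nabla f_i\sm(x)$, which gives the second claim. The second differences are bounded by $L_1+2L_0/\mu\le L$.
\end{proof}

\subsection{Random frames}

We use two standard facts about a $1$-Lipschitz function $\psi$ on the sphere with $\E\psi(q)=0$, namely L\'evy's concentration inequality \cite[Theorem 5.1.4]{Ver} and the Poincar\'e inequality:
\begin{equation}\label{eq:levy}
\E\exp\big(c\,d\,\psi(q)^2\big)\le2,\qquad \E\psi(q)^2\le\frac{\E\|\nabla\psi(q)\|^2}{d-1}.
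\end{equation}
The columns $q_1,\dots,q_d$ of a Haar rotation are dependent. They can be decoupled by an inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}, which extends one of Carlen, Lieb and Loss \cite{CLL}: for continuous $\varphi>0$,
\begin{equation}\label{eq:BL}
\E\prod_{k=1}^d\varphi(q_k)\le\big(\E\varphi(q)^2\big)^{d/2}.
\end{equation}
We recall their argument. Let $R_{jk}$ be the vector field on $SO(d)$ that rotates columns $j$ and $k$. Let $e^{a_k}$ be the evolution of $\varphi(q_k)^2$ under the heat flow of $\sum_{j<k}R_{jk}^2$. The flow commutes with these fields, so $R_{jk}a_l=0$ unless $l\in\{j,k\}$. By integration by parts, the time derivative of $\E e^{\sum_la_l/2}$ is $\frac14\sum_{j<k}\E[(R_{jk}a_j-R_{jk}a_k)^2e^{\sum_la_l/2}]\ge0$. Comparing times $0$ and $\infty$ gives \eqref{eq:BL}.

\begin{lemma}\label{lem:chernoff}
For random frames, continuous $W_i$, $s>0$ and $t\in\R$,
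\begin{equation}\label{eq:chernoff}
\Prob\big(\mathcal M(W_i)\le t\big)\le\exp\Big(\frac{Nd}{2}\Big[st+\frac1n\sum_i\log\E e^{-sW_i(q)}\Big]\Big).
\end{equation}
If $W_i(q)=d\,(v^Tq)(\alpha_i^Tq+\rho_i(q))$, with $\alpha_i\in\R^d$ and $\rho_i$ odd and $\nu$-Lipschitz, then for $t>0$
\begin{equation}\label{eq:bern}
\Prob\big(\mathcal M(W_i)\le\E\mathcal M(W_i)-t\big)\le\exp\big(-cNd\min\{t/\nu,\ t^2/\nu^2\}\big).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:chernoff}, apply Markov's inequality to $\exp(-sNd\,\mathcal M/2)$, and use the independence of the frames and \eqref{eq:BL} with $\varphi=e^{-sW_i/2}$.

The term $d(v^Tq)(\alpha_i^Tq)$ averages exactly to $v^T\alpha_i$ over each frame, so for \eqref{eq:bern} we may take $\alpha_i=0$. Then $|W_i|/\nu\le\frac d2[(v^Tq)^2+\rho_i^2/\nu^2]$, and \eqref{eq:levy} gives $\E e^{c|W_i|/\nu}\le2$. Consequently $\log\E e^{-sW_i}\le-s\E W_i+Cs^2\nu^2$ for $0\le s\le c/\nu$. Use \eqref{eq:chernoff} with $s=c\min\{1/\nu,t/\nu^2\}$.
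\end{proof}

\subsection{A lower tail bound for convex functions}

For a large radius, \eqref{eq:bern} needs about $\kappa^2$ frames, and it says nothing about the derivative of $G$ for non-smooth costs. The next lemma solves both problems by showing that, under convexity, the fluctuations of $Z_\phi$ are controlled by its mean.

\begin{lemma}\label{lem:convex}
Let $\phi\in C^\infty(\R^d)$ be even and convex, and let $\ell\ge m$. Assume that either (S) $\nabla^2\phi\preceq\ell I$, or (N) $\phi$ is $\ell/\sqrt d$-Lipschitz. Then $\E Z_\phi\ge0$ and
\[
\log\E e^{-sZ_\phi}\le-s\Big(0.9\,\E Z_\phi-\frac m{100}\Big)\qquad\text{for }0\le s\le\frac{c}{\ell\log(2\ell/m)}.
\]
\end{lemma}

\begin{proof}
We may assume $\ell=1$ and $\E\phi(q)=0$. Let $Z=Z_\phi$, $\psi=\partial_v\phi$ and $\xi=\sqrt d\,v^Tq$. Define
\[
Y=1+\xi^2+d\,\psi(q)^2\ \text{ in case (S)},\qquad Y=1+\xi^2+d\,|\phi(q)|\ \text{ in case (N)}.
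\]
In case (S) the odd function $\psi$ is $1$-Lipschitz. In case (N) so is $\sqrt d\,\phi$, and $d\psi^2\le1$. In both cases $|Z|\le Y$, and $\E e^{cY}\le C$ by \eqref{eq:levy}. We can thus choose $T=C\log(2/m)\ge1$ such that
\[
\tau:=\E\big[Y^2e^{Y/T}\,1_{Y>T}\big]\le m/100 .
\]

\textit{Step 1: chords.} The reflection $q'=q-2(v^Tq)v$ has the same law as $q$. Write $\langle\chi\rangle$ for the mean of a smooth function $\chi$ over the segment $[q',q]$. If $\partial_v\Theta=\chi$, the divergence theorem gives
\begin{equation}\label{eq:chord}
\E\chi(b)=d\,\E[(v^Tq)\Theta(q)]=\frac d2\,\E\big[(v^Tq)(\Theta(q)-\Theta(q'))\big]=\E\big[\xi^2\langle\chi\rangle\big].
\end{equation}
In particular $a:=\E Z=\E\,\partial_v\psi(b)=\E[\xi^2\langle\partial_v\psi\rangle]\ge0$. Split $Z=Z_1+Z_2$, where
\[
Z_1=\frac d2\big(\phi(q)-\phi(q')\big)=\sqrt d\,\xi\langle\psi\rangle,\qquad
Z_2=\frac d2\big(\phi(q')-\phi(q)-\nabla\phi(q)^T(q'-q)\big).
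\]
Then $\E Z_1=0$ and $\E Z_2=a$. Convexity gives $Z_2\ge0$. Moreover $Z_2\le\xi^2$ in case (S) and $Z_2\le2|\xi|$ in case (N), so $Z_2\le Y$. By Jensen's inequality and \eqref{eq:chord}, $\E Z_1^2\le d\,\E\psi(b)^2$.

\textit{Step 2: variance.} We claim that
\begin{equation}\label{eq:var}
d\,\E\psi(b)^2\le8T(a+\tau).
\end{equation}
In case (S) we have $\|\nabla\psi\|^2=v^T(\nabla^2\phi)^2v\le\partial_v\psi$. Since $\psi$ is odd, the Poincar\'e inequality on each sphere of radius at most $1$ gives $d\,\E\psi(b)^2\le2a$.

In case (N) let $\lambda=d/T$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $t\mapsto\log\E e^{-\lambda\phi(b+tv)}$ is concave. Its first derivative at $0$ vanishes by parity. The sign of its second derivative gives the following instance of the Brascamp--Lieb variance inequality \cite{BL}:
\[
d\,\E\big[(\psi^2e^{-\lambda\phi})(b)\big]\le T\,\E\big[(\partial_v\psi\,e^{-\lambda\phi})(b)\big].
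\]
On the segment $[q',q]$ we have $\lambda|\phi|\le(d|\phi(q)|+2|\xi|)/T\le Y/T$. Also $0\le\xi^2\langle\partial_v\psi\rangle\le|\xi|\le Y$ and $d\,\xi^2\langle\psi^2\rangle\le Y$. Using \eqref{eq:chord}, and separating the events $Y\le T$ and $Y>T$,
\begin{align*}
d\,\E\psi(b)^2&\le e\,d\,\E\big[(\psi^2e^{-\lambda\phi})(b)\big]+\tau\\
&\le eT\,\E\big[\xi^2\langle\partial_v\psi\rangle e^{Y/T}\big]+\tau\le eT(ea+\tau)+\tau .
\end{align*}
This proves \eqref{eq:var}.

\textit{Step 3: exponential moment.} By the first two steps,
\[
\E[Z^21_{Y\le T}]\le2\E Z_1^2+2T\,\E Z_2\le18T(a+\tau).
\]
Using $e^{-u}\le1-u+\frac12u^2e^{|u|}$, we get for $0\le s\le1/(250T)$
\[
\E e^{-sZ}\le1-sa+\frac{s^2}{2}\big(18eT(a+\tau)+\tau\big)\le1-sa+25Ts^2(a+\tau)\le1-0.9\,sa+s\tau .
\]
Taking logarithms concludes the proof.
\end{proof}

\subsection{Zeros of the gradient estimator}

We now prove Lemma~\ref{lem:zero}.

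\paragraph{Localization.}
Let $x\sm$ be the minimizer of $f\sm$ and $\Delta=\sqrt d\,L\mu/2$, so that $\|G-\nabla f\sm\|\le\Delta$ by Lemma~\ref{lem:basic}. Then $G(x)^T(x-x\sm)\ge0$ whenever $\|x-x\sm\|=\Delta/m$. By Brouwer's theorem, $G$ has a zero $\Gamma$ with $\|\Gamma-x\sm\|\le\Delta/m$. For every $x$,
\[
G(x)^T(x-\Gamma)\ge m\|x-\Gamma\|^2-2\Delta\|x-\Gamma\|,
\]
so \eqref{eq:mono} holds when $\|x-\Gamma\|\ge4\Delta/m$. Let $\mathcal B$ be the ball with center $x\sm$ and radius $5\Delta/m$, which does not depend on the frames. It suffices to show that
\begin{equation}\label{eq:goal}
v^T\partial_vG(x)\ge m/2
\end{equation}
for all $x\in\mathcal B$ and all unit $v$ for which \eqref{eq:jac} applies. Indeed, on each line parallel to $v$ only countably many points are excluded, and $G$ is Lipschitz. Integration from $\Gamma$ then gives \eqref{eq:mono}, which in turn implies that the zero is unique.

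\paragraph{Case (i).}
Here $\omega<L_1$, so by \eqref{eq:jac} and \eqref{eq:rho} we have $\|\partial_vG(x)-\nabla^2f(x)v\|\le\sqrt d\,\omega\le m/2$. This gives \eqref{eq:goal}.

\paragraph{Reduction to a finite set.}
In case (ii) let $X(x,v)=\mathcal M(Z_{\phi_i})$. In case (iii) this quantity may be discontinuous, so we use instead $X(x,v)=\mathcal M(Z'_{\phi_i})$, where
\[
Z'_\phi(q)=2d\Big[\phi(q)-\phi\Big(q-\tfrac12(v^Tq)v\Big)\Big].
\]
For convex $\phi$ we have $Z'_\phi\le Z_\phi$. Hence $v^T\partial_vG(x)\ge X(x,v)$ in both cases.

In both cases $X$ is $2dL$-Lipschitz in $v$ and $2dL/\mu$-Lipschitz in $x$. In case (ii) this holds because $\nabla\phi_i(q)$ has norm at most $L$ and is $L/\mu$-Lipschitz in $x$. In case (iii) it holds because $\phi_i$ is $L$-Lipschitz on the unit ball, while $f_i(x+\mu q)-f_i(x+\mu\tilde q)$ is $L\mu$-Lipschitz in $x$ whenever $\|q-\tilde q\|\le1$.

Take a net of $\mathcal B$ with mesh $\mu/(100d\kappa)$ and a net of the sphere with mesh $1/(100d\kappa)$. By the volume bound, they can be chosen so that their product has at most $(2d\kappa)^{Cd}$ points. If $X\ge0.54m$ on this product, then \eqref{eq:goal} holds. It is therefore enough to prove that, for fixed $(x,v)$,
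\begin{equation}\label{eq:point}
\Prob\big(X(x,v)\le0.54m\big)\le e^{-cC_0\Lambda d}.
\end{equation}
For large $C_0$, a union bound then shows that \eqref{eq:goal} fails with probability at most $\frac12e^{-\theta d}$.

\paragraph{Case (ii).}
If $\omega=0$, case (i) applies, so let $\omega>0$. The function $\phi=\frac1n\sum_i\phi_i$ is $m$-strongly convex. With $q'=q-2(v^Tq)v$,
\[
\E X=\frac d2\,\E\big[(v^Tq)(\partial_v\phi(q)-\partial_v\phi(q'))\big]\ge m\,d\,\E(v^Tq)^2=m .
\]
By \eqref{eq:rho}, we can apply \eqref{eq:bern} with $\nu=3\omega$ and $t=0.46m$. The assumption on $N$ gives \eqref{eq:point}.

\paragraph{Case (iii).}
Suppose first that $\phi_i\sm$ and $\phi_i\ns$ are $C^\infty$. With the contractions $E_t=I-(1-t)vv^T$,
\begin{equation}\label{eq:avg}
Z'_\phi=2\int_{1/2}^1Z_{(\phi\circ E_t)/t}\;dt .
\end{equation}
Thus $Z'_{\phi_i}$ is an average of variables $Z_\chi$, where $\chi$ ranges over $\frac2t\phi_i\sm\circ E_t$ and $\frac2t\phi_i\ns\circ E_t$ with $t\in[\frac12,1]$. These functions are even and convex, and they satisfy (S) and (N), respectively, with $\ell=4L$. By H\"older's inequality the functional $W\mapsto\log\E e^{-sW}$ is convex, so Lemma~\ref{lem:convex} gives
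\begin{equation}\label{eq:mgf}
\log\E e^{-sZ'_{\phi_i}}\le-s\Big(0.9\,\E Z'_{\phi_i}-\frac m{100}\Big),\qquad s=\frac{c}{L\log(2\kappa)}.
\end{equation}
Convolution with an even mollifier preserves the hypotheses, and $Z'_\phi$ involves only values of $\phi$. Hence \eqref{eq:mgf} holds without the smoothness assumption.

In the same way, \eqref{eq:avg} and \eqref{eq:chord} give $\E Z'_\phi\ge0$ for every even convex $\phi$. Now $\frac1n\sum_i\phi_i$ is the sum of such a function and of $\frac m2\|q\|^2$, for which $\E Z'=3m/4$. The average over $i$ of the right side of \eqref{eq:mgf} is therefore at most $-0.6\,sm$. By \eqref{eq:chernoff},
\[
\Prob(X\le0.54m)\le\exp(-0.03\,smNd)=\exp\Big(-\frac{cNd}{\kappa\log(2\kappa)}\Big),
\]
and the assumption on $N$ gives \eqref{eq:point}.

\paragraph{Accuracy.}
In case (i), Taylor's formula gives $\|G-\nabla f\|\le\sqrt d\,L_2\mu^2/6$. Together with $m\|\Gamma-x^\star\|\le\|\nabla f(\Gamma)\|$, this is the first line of \eqref{eq:acc}.

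For random frames let $f_\mu(x)=\E f(x+\mu b)$, and let $x_\mu$ be its minimizer. By the divergence theorem $\E G(x)=\frac d\mu\E[f(x+\mu q)q]=\nabla f_\mu(x)$, as in \cite{FKM}. In particular $\E G(x_\mu)=0$. The difference quotient of $f_i$ at $x_\mu$ along $q$ equals $q^T\nabla f_i\sm(x_\mu)$ plus an odd function of $q$. The smooth part of this function has gradient
\[
\tfrac12\nabla f_i\sm(x_\mu+\mu q)+\tfrac12\nabla f_i\sm(x_\mu-\mu q)-\nabla f_i\sm(x_\mu),
\]
so the function is $\nu$-Lipschitz on the unit ball, with $\nu=L_0+\min\{L_1\mu,L_2\mu^2/2\}$. Apply \eqref{eq:bern} to $v^TG(x_\mu)$ for $v$ in a $\frac12$-net of the sphere with at most $5^d$ points. With probability at least $1-\frac12e^{-\theta d}$ we get $\|G(x_\mu)\|\le C\theta\nu/\sqrt N$, and then \eqref{eq:mono} gives
\begin{equation}\label{eq:fluct}
\|\Gamma-x_\mu\|\le\frac{C\theta\nu}{m\sqrt N}.
\end{equation}

If $L_0=0$, then $\|\nabla f_\mu-\nabla f\|\le L_2\mu^2/2$, so $\|x_\mu-x^\star\|\le L_2\mu^2/(2m)$. With \eqref{eq:fluct}, this is the second line of \eqref{eq:acc}.

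In general $f\le f_\mu\le f+L_0\mu+L_1\mu^2/2$, and therefore
\[
\frac m2\|x_\mu-x^\star\|^2\le f(x_\mu)-f(x^\star)\le f_\mu(x^\star)-f(x^\star)\le L_0\mu+\frac{L_1\mu^2}{2}.
\]
Since $\nu\le L_0+L_1\mu\le L\mu$, for $N\ge\kappa$ we also have $\nu^2/(m^2N)\le(L_0\mu+L_1\mu^2)/m$. With \eqref{eq:fluct}, this gives the third line of \eqref{eq:acc}. \qed

\end{document}
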